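# One Linear Relaxation for All Pairwise Diversity Objectives in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Many measures of diversity add up an increasing function of distance over all selected pairs. The sum of distances, the Riesz and logarithmic energies, kernel similarities and (by thresholding) the minimum distance all have this form, up to sign. We show that a single linear program (LP) handles every such objective, in every metric space, over the bases of every matroid. For an absolute constant $C$ and any nondecreasing function of distance, our algorithm finds a base whose expected value, once its distances are multiplied by $C$, is at least the optimum. In particular, all power means of the pairwise distances, from the minimum to the average, can be approximated within one constant factor. The main tool is a rounding procedure that controls the number of close pairs at all scales simultaneously. We also classify the power means of *nearest neighbor* distances over matroid bases. Those with a negative exponent have constant factor approximations. The others, including sum-min diversity, are NP-hard to approximate within any constant.

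## 1 Introduction

Search engines, recommender systems and summarization tools all have to present a few items that differ from one another. The selection must often meet exact quotas as well, such as a prescribed number of items from each source or demographic group [1, 18]. In the usual model, the items form a metric space, the feasible selections are the bases of a matroid, and the objective depends on the distances between the chosen items.

Bhaskara, Ghadiri, Mirrokni and Svensson [7] proposed linear programming as a general framework for these problems, and carried this out for the sum-min objective. Algorithms for other objectives have continued to appear one objective at a time. Our aim is a relaxation and a rounding procedure that work for a whole class.

**Objective functions.** For a set $S$ of $k$ points, consider the following measures.

1. *Pairwise diversity*, $\mathrm{div}_g(S)=\sum_{u\ne v\in S}g(d(u,v))$, where $g$ is any nondecreasing function.
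2. The *pairwise mean*, $\mathrm{mean}_p(S)=\big(\frac1{k(k-1)}\sum_{u\ne v\in S}d(u,v)^p\big)^{1/p}$.
3. The *nearest neighbor mean*, $\mathrm{nn}_p(S)=\big(\frac1k\sum_{u\in S}d(u,S\setminus u)^p\big)^{1/p}$.

At $p=0$ these are geometric means. Up to normalization, the min-min, sum-sum and sum-min objectives of [7] are $\mathrm{mean}_{-\infty}$, $\mathrm{mean}_1$ and $\mathrm{nn}_1$. As discussed in [7], min-min sees only one pair, while sum-sum tolerates near duplicates. The objectives between them, such as the Riesz energy $\sum d(u,v)^{-s}$, see every pair and also penalize duplicates.

**Limits of the known methods.** Local search gives a factor $1/2$ for sum-sum under matroid constraints [1, 8]. Applied to the metric $d^p$, it gives $2^{-1/p}$ for $\mathrm{mean}_p$ when $0<p\le1$, and this vanishes as $p\to0$.

For min-min with $m$ exact quotas, the published polynomial time ratios are $1/(m+1)$ [2] and, when $k\le m$, $\Omega(\sqrt{\log m}/m)$ [3]. Constant factors were recently obtained for fixed $m$ [5, 16], and in time exponential in $k$ [17].

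Riesz energy selection is NP-hard [19]. It can be solved exactly on the line [11], and it has parameterized approximation schemes in doubling metrics [12]. We know of no earlier guarantee for general $g$.

The standard rounding tools do not suffice here. Swap rounding [10] creates close pairs that the optimum may avoid entirely. The algorithm of [7] repairs these by deleting points, which exact quotas forbid.

**Our contributions.**

- For an absolute constant $C$ and every nondecreasing $g$, we find a base $S$ with
$$\mathbb E\sum_{u\ne v\in S}g\big(C\cdot d(u,v)\big)\ \ge\ \max_{S^*\text{ a base}}\mathrm{div}_g(S^*).$$
This is our main result (Theorem 2). It assumes nothing about the sign, smoothness or growth of $g$. It gives a $1/C$ approximation for $\mathrm{mean}_p$ for every $p\le1$.
- We round any fractional base to a random base with the same marginals. At every scale, the random base is both diverse and representative (Theorem 3).
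- We give a constant factor approximation for $\mathrm{nn}_p$ for each $p<0$, and show that this is NP-hard for each $p\ge0$ (Theorems 4 and 5). For sum-min, even the ratio $k^{-1/2+\delta}$ is NP-hard. Thus the $1/8$ guarantee of [7], which is for independent sets, cannot be extended to bases.

Stretching the distances is necessary. For threshold functions $g$, achieving any $C<2$ is NP-hard [20]. The constant in our proof is enormous, so Theorem 2 is a qualitative result. For min-min alone, a short version of the argument gives the ratio $1/4$ (Theorem 1).

### 1.1 Notation and Preliminaries

The metric space $(V,d)$ has $n$ points and rational distances. The matroid $\mathcal M$ has rank $k\ge2$ and is given by an independence oracle. We write $P(\mathcal M)$ for its *base* polytope.

For a vector $x$, the *mass* of a set $A$ is $x(A)=\sum_{u\in A}x_u$. We write $B(u,r)$ for the closed ball and $X_u(r)=x(B(u,r))$ for its mass. Let $\mathrm{pairs}_S(r)$ be the number of ordered pairs of distinct points of $S$ at distance less than $r$. A set *cuts* $D$ if it meets $D$ without containing it.

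**Unavoidable pairs.** Let $q$ be the piecewise linear function with $q(t)=t(t-1)$ at the integers $t\ge0$. A set that receives $m$ points on average contains at least $q(m)$ ordered pairs on average. Put $\varphi(m)=q(m)/m$, with $\varphi(0)=0$. For an integer $t\ge1$ and $t\le m\le t+1$, we have $\varphi(m)=2t-t(t+1)/m$. Therefore
$$\varphi=0\text{ on }[0,1],\qquad \tfrac12\le\varphi'\le2\text{ on }[1,\infty),\qquad m-1\le\varphi(m)\le\lfloor m\rfloor.\tag{1}$$
Our fractional count of close pairs is the nondecreasing function
$$\Phi(r)=\sum_u x_u\,\varphi(X_u(r)).$$

**Matroid constraints.** We use two standard facts. First, consider the intersection of $P(\mathcal M)$ with polynomially many linear constraints. In polynomial time, we can optimize over it and write any of its points as a convex combination of vertices [13]. Second, for $y\in P(\mathcal M)$, the indicator vectors of the sets $A$ with $y(A)=\mathrm{rank}(A)$ are spanned by those of a chain of such sets [15].

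**Lemma 1.** *Let $y\in P(\mathcal M)$ satisfy some additional linear constraints, and suppose $F=\{u:0<y_u<1\}$ is nonempty. Let $W\subseteq\mathbb R^F$ be spanned by $\mathbf 1_F$ and the restrictions to $F$ of the tight additional constraints. If $\dim W\le|F|-y(F)$, then $y$ is not a vertex.*

*Proof.* Each difference of consecutive sets in the chain has integer mass, and so does its intersection with $F$. Hence the tight rank constraints, restricted to $F$, span a space of dimension at most $y(F)$. This space shares $\mathbf 1_F$ with $W$, so the two spaces together have dimension less than $|F|$. Some nonzero direction supported on $F$ therefore preserves all tight constraints. $\square$

## 2 Basic Linear Programming Formulation

One of our ideas is easiest to see when only a single distance matters.

**Theorem 1.** *A deterministic polynomial time algorithm finds a base whose minimum pairwise distance is at least $1/4$ of the optimum.*

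We guess the optimum $\gamma$ among the distances, and solve the ball LP [2, 7]:
$$x\in P(\mathcal M),\qquad \sum_{u:\,d(u,v)<\gamma/2}x_u\le1\quad\text{for all }v\in V.$$
Let the graph $G$ join points at distance less than $\gamma/4$. Write $N[v]$ and $N^2[v]$ for the points within one and two hops of $v$. Then $x(N^2[v])\le1$ for all $v$. Mestre, Trinh and Wirth [17] combined this inequality with Haxell's augmentation argument [14] to round partition matroids in time $2^{O(k)}n^{O(1)}$. We use iterative relaxation [15] instead.

---
**procedure** round$(x)$

1. Set $y=x$ and $U=\emptyset$.
2. Let $Y$ be the support of $y$. Extend $U\cap Y$ to a maximal independent set $U$ of the graph $G[Y]$.
3. If $y$ is integral, return $Y$.
4. Move $y$ to a vertex of the polytope of points in $P(\mathcal M)$ that are supported on $Y$ and satisfy $y(N^2[v])\le1$ for all $v\in Y\setminus U$. Go to step 2.

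---

*Proof of Theorem 1.* Neighborhood constraints are never added, so $y$ remains feasible. Each edge of $G[Y]$ has an endpoint outside $U$, so its endpoints have total mass at most 1. Thus the output contains no edge.

If step 4 does not shrink the support, the polytope stays the same and $y$ is one of its vertices. So it suffices to show that a nonintegral $y$ is never a vertex after step 2.

Points with $y_u=1$ are isolated in $G[Y]$ and hence lie in $U$. The sets $N[u]\cap F$, for $u\in U\cap F$, cover the set $F$ of fractional points. Each has mass at most 1, since it is either a singleton or contained in $N^2[v]$ for a neighbor $v\in Y\setminus U$. Hence $|U\cap F|\ge y(F)$, and both sides are integers.

There are $|F|-|U\cap F|$ neighborhood constraints. If $|U\cap F|>y(F)$, Lemma 1 applies. Otherwise the sets $N[u]\cap F$ partition $F$ and have mass exactly 1. Each then contains a point $v\notin U$, and equals $N^2[v]\cap F$. So $\mathbf 1_F$ is a sum of tight neighborhood constraints, and Lemma 1 applies again. $\square$

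## 3 General Pairwise Objectives

We now state the main result.

**Theorem 2.** *There are an absolute constant $C$ and a randomized polynomial time algorithm with the following property. Given $(V,d)$, $\mathcal M$ and a nondecreasing $g:(0,\infty)\to\mathbb R$, the algorithm outputs a base $S$ such that, for every base $S^*$,*
$$\mathbb E\sum_{u\ne v\in S}g(C\cdot d(u,v))\ge\mathrm{div}_g(S^*).$$
*In particular, for each $p\le1$ we can find a base with $\mathbb E[\mathrm{mean}_p(S)]\ge\mathsf{opt}/C$.*

Let $r_1<\dots<r_N$ be the nonzero distances, and put $w_i=g(r_i)-g(r_{i-1})\ge0$. For $a\ge r_1$,
$$g(a)\ge g(r_N)-\sum_{i\ge2}w_i\,\mathbf 1[a<r_i],\tag{2}$$
with equality when $a$ is one of the distances.

For each point $u$, distance $r$ and $t\in\{1,\dots,k\}$, we use a variable $x_{urt}\ge0$. It indicates that $u$ is chosen and that exactly $t$ chosen points, including $u$, are at distance less than $r$ from $u$. Write $L(r)=\sum_{u,t}(t-1)x_{urt}$. The LP is
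$$\text{minimize }\sum_{i\ge2}w_iL(r_i)\quad\text{subject to}\quad x\in P(\mathcal M),\qquad\sum_tx_{urt}=x_u\ \text{ for all }u,r,$$
$$\sum_{u:\,d(u,v)<r/2}\ \sum_t\frac{x_{urt}}t\le1\qquad\text{for all }v,r.\tag{3}$$

Constraint (3) extends the ball constraint of [7] to points that are not isolated. It is valid because, if $m$ chosen points are at distance less than $r/2$ from $v$, then each of them has $t\ge m$. So every base $S^*$ gives a feasible solution with $L(r)=\mathrm{pairs}_{S^*}(r)$. The next lemma, proved in Section A, lets us forget the auxiliary variables.

**Lemma 2.** *Every feasible solution satisfies $\Phi(r/5)\le L(r)$ for each distance $r$.*

The rounding does not depend on $g$ at all.

**Theorem 3.** *There is an absolute constant $C_0$ such that any $x\in P(\mathcal M)$ can be rounded in randomized polynomial time to a base $S$ with the following properties, for all $u\in V$ and $r>0$.*

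*(a) $\Pr[u\in S]=x_u$.*

*(b) $\mathbb E[\mathrm{pairs}_S(r/C_0)]\le\Phi(r)$.*

*(c) Always, $|S\cap B(u,C_0r)|\ge\lfloor X_u(r)\rfloor$.*

*(d) Always, if $u\in S$ and $d(u,S\setminus u)<r/C_0$, then $X_u(r)\ge1$.*

Part (b) has no constant in front of $\Phi$. This is what allows $g$ to be arbitrary.

*Proof of Theorem 2.* Round an optimal LP solution and take $C=5C_0$. Then $\mathbb E[\mathrm{pairs}_S(r_i/C)]\le\Phi(r_i/5)\le L(r_i)$. By (2),
$$\mathbb E\sum_{u\ne v\in S}g(C\cdot d(u,v))\ge k(k-1)g(r_N)-\sum_{i\ge2}w_iL(r_i)\ge\mathrm{div}_g(S^*).$$
For the last claim, take $g(a)=a^p/p$, or $g(a)=\log a$ when $p=0$. Then $g^{-1}$ is increasing and convex, and Jensen's inequality applies. $\square$

**The rounding procedure.** We combine three kinds of constraints. A conflict graph keeps the chosen points locally separated, as in Section 2. A laminar family keeps the counts of clusters at all scales between floors and ceilings. A partition into *cells* of small mass limits crowding outside these clusters.

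Formally, the input consists of $x$, a graph $G$ on $V$, a laminar family $\mathcal L$ whose members are labeled *lower* or *upper*, and a partition of $V$ into cells. Let $D(v)$ be the set of points within 21 hops of $v$ in $G$. The *pattern* of a point is the collection of members of $\mathcal L$ that contain it. We assume:

- **(H1)** $x(D(v))\le1$ for every $v$.
- **(H2)** Each $D(v)$ is cut by at most one member of $\mathcal L$.
- **(H3)** Each cell $K$ has $x(K)\le2$, and at most two patterns occur in $\bigcup_{u\in K}D(u)$.

The procedure maintains a vector $y$, a set of *pending* points, and a subset $U$ of the pending points that is independent in $G$. Small components of pending points become *blocks*, and a block may later be *frozen*. Each block $Q$ carries weights $\pi_Q$, and each $A\in\mathcal L$ has a working copy $\tilde A$.

The *load* $z_u$ equals $y_u$ if $u$ is pending, equals $\pi_Q(u)\,y(Q)$ if $u$ lies in an unfrozen block $Q$, and is 0 otherwise. The *current polytope* consists of the $y\in P(\mathcal M)$ that vanish on all discarded points and satisfy:

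- **(C1)** $y(D(v))\le1$ for each pending $v\notin U$;
- **(C2)** $y(Q)\le1$ for each block $Q$;
- **(C3)** $y(\tilde A)\ge\lfloor x(A)\rfloor$ for lower $A$, and $y(\tilde A)\le\lceil x(A)\rceil$ for upper $A$;
- **(C4)** $z(K)\le6$ for each cell $K$.

---
**procedure** generalized-round$(x)$

1. Set $y=x$, $U=\emptyset$, and $\tilde A=A$ for all $A\in\mathcal L$. All points are pending.
2. Discard the points with $y_u=0$. They stop being pending and leave $U$, but remain in any block that contains them.
3. Turn each component $Q$ of $G[\text{pending}]$ of diameter at most 20 into a block. Its points stop being pending and leave $U$. Let $\pi_Q(u)$ be $y_u/y(Q)$, rounded down to a multiple of $1/(2n)$. If $A\in\mathcal L$ cuts $Q$, add $Q$ to $\tilde A$ when $A$ is lower, and remove $Q$ from $\tilde A$ when $A$ is upper.
4. Extend $U$ to a maximal independent set of $G[\text{pending}]$. One at a time, freeze the unfrozen blocks with $y(Q)\ge1/2$.
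5. If $y$ is integral, return its support. Otherwise replace $y$ by a random vertex of the current polytope with mean $y$, and go to step 2.

---

**Lemma 3.** *Under (H1)–(H3), generalized-round runs in polynomial time and returns a base $S$ with the following properties.*

*(i) $\Pr[u\in S]=x_u$ for all $u$, and $S$ contains no edge of $G$.*

*(ii) For lower $A$, at least $\lfloor x(A)\rfloor$ points $s\in S$ have $D(s)\cap A\ne\emptyset$. For upper $A$, at most $\lceil x(A)\rceil$ points $s\in S$ have $D(s)\subseteq A$.*

*(iii) Fix a symmetric relation $\approx$ on $V$, and let $\kappa(u)$ be the number of cells that contain some $v\approx u$. Consider the ordered pairs $s\ne s'$ in $S$ such that $u\approx v$ for all $u\in D(s)$ and $v\in D(s')$. Their expected number is at most $192\sum_ux_u\kappa(u)$.*

We prove Lemma 3 in Section B, and derive Theorem 3 from it in Section C.

**Direct extensions.** (1) A linear relevance objective can be added to the LP. By Theorem 3(a), its expected value is preserved exactly. (2) We can require that some points $u$ have at least $t_u$ representatives within distance $a_u$, by adding the constraints $X_u(a_u)\ge t_u$. By Theorem 3(c), the output always meets these requirements at distance $C_0a_u$. Its diversity is then compared with that of the best base meeting the original requirements.

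## 4 Additional Objectives and Hardness

The same constraints and the same rounding handle penalties on nearest neighbor distances.

**Theorem 4.** *Let $C'=10C_0^2$. For any nonincreasing $h\ge0$, we can find in randomized polynomial time a base $S$ such that, for every base $S^*$,*
$$\mathbb E\sum_{u\in S}h\big(C'\cdot d(u,S\setminus u)\big)\le2\sum_{u\in S^*}h\big(d(u,S^*\setminus u)\big).$$
*In particular, $\mathrm{nn}_p$ has a $2^{1/p}/C'$ approximation for every $p<0$.*

*Proof.* Let $L'(r)=\sum_u\sum_{t\ge2}x_{urt}$. For a base, this counts the points that have a neighbor at distance less than $r$. We minimize $\sum_{i\ge2}(h(r_{i-1})-h(r_i))L'(r_i)$ and round by Theorem 3. Fix a distance $r$, and call $u\in S$ *crowded* if $d(u,S\setminus u)<r/C'$. By (2) applied to $-h$, it suffices to show that at most $2L'(r)$ points are crowded in expectation.

Put $a=r/(10C_0)$ and $Z=\{u:X_u(a)\ge1\}$. By Theorem 3(d), all crowded points lie in $Z$. Take a maximal set of points $c\in Z$ at pairwise distance more than $3C_0a$. Assign each point within $3C_0a$ of this set to a nearest $c$. This gives disjoint sets $V_c\supseteq B(c,C_0a)$ that cover $Z$.

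By Theorem 3(c), we can mark a point of $S$ in each $B(c,C_0a)$. Marked points are more than $C_0a$ apart. So the nearest neighbors of the crowded marked points are distinct, unmarked and crowded. The number of crowded points is therefore at most $2\sum_c(|S\cap V_c|-1)$, whose mean is $2\sum_c(x(V_c)-1)$. By (3), $\sum_{u\in V_c}x_{ur1}\le1$, so this mean is at most $2L'(r)$.

The last claim follows by taking $h(a)=a^p$ and using Jensen's inequality. $\square$

### 4.1 Hardness at Exponent Zero and Above

The guarantee for $\mathrm{nn}_p$ decays exponentially in $1/|p|$, and it stops at $p=0$. Both features are unavoidable.

**Theorem 5.** *Fix $p$. For $\mathrm{nn}_p$ over the bases of a partition matroid, the following ratios are NP-hard to achieve, even in ultrametrics:*

- *$k^{-(1/2-\delta)/p}$ when $p>0$, for every fixed $\delta\in(0,1/2)$;*
- *$2^{-k}$ when $p=0$;*
- *$(1+\delta_0)^{1/p}$ when $p<0$, for an absolute constant $\delta_0>0$.*

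The proof is in Section D.

**Conclusions.** Up to a fixed stretch of distances, one LP optimizes every monotone pairwise objective under exact matroid constraints. The best stretch is unknown. It is at least 2 under standard complexity assumptions, while our proof gives only $C<10^{10^{10}}$. Closing this gap, and derandomizing the rounding, are the main open questions.

# Supplementary Material

## A Proof of Lemma 2

Write $X_u=X_u(r/5)$. Scan the points with $X_u\ge1$ in nonincreasing order of $X_u$. Make $c$ a *leader* if $B(c,r/5)$ is disjoint from the balls of the earlier leaders. Each $u$ with $X_u\ge1$ then has a leader $c'$ within distance $2r/5$ such that $X_{c'}\ge X_u$.

For a leader $c$, put $t_c=\lfloor X_c\rfloor$ and $\beta_c=t_c(t_c+1)$. Let $\beta(u)$ be the sum of $\beta_c$ over the leaders within $2r/5$ of $u$. Define $\psi(\beta)=\min_t(t-1+\beta/t)$, where $t$ ranges over the positive integers. This function is nonnegative and nondecreasing. It satisfies $\psi(\beta_c)=2t_c$ and $\psi(\beta)\ge2\sqrt\beta-1$.

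Multiplying (3) at each leader $c$ by $\beta_c$ and summing gives
$$L(r)\ge\sum_ux_u\psi(\beta(u))-\sum_c\beta_c=\sum_ux_u\big(\psi(\beta(u))-\gamma_u\big).$$
Here $\gamma_u=\beta_c/X_c$ if $u$ lies in the ball of a leader $c$, and $\gamma_u=0$ otherwise. It remains to check that $\psi(\beta(u))-\gamma_u\ge\varphi(X_u)$ for each $u$.

*Case 1: $u$ lies in no leader's ball.* If $X_u<1$, then $\varphi(X_u)=0$. Otherwise $\psi(\beta(u))\ge2t_{c'}\ge\varphi(X_u)$ by (1).

*Case 2: $u$ lies in the ball of $c$, and $X_u\le X_c$.* Then $\psi(\beta(u))-\gamma_u\ge2t_c-\beta_c/X_c=\varphi(X_c)\ge\varphi(X_u)$.

*Case 3: $u$ lies in the ball of $c$, and $X_u>X_c$.* Then $c'\ne c$. With $\sigma=t_c+t_{c'}\ge2$, we have
$$4\beta(u)\ge4(\beta_c+\beta_{c'})\ge2\sigma^2+4\sigma\ge(\sigma+2)^2.$$
Hence $\psi(\beta(u))\ge\sigma+1$. Since $\gamma_u\le t_c+1$, the difference is at least $t_{c'}\ge\varphi(X_u)$. $\square$

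## B Analysis of generalized-round

### B.1 Feasibility

The vector $y$ always lies in the current polytope. This holds initially by (H1) and (H3), and step 5 preserves it. A new block $Q$ is either a singleton or contains a pending point $v\notin U$. In the second case $Q\subseteq D(v)$, so in both cases $y(Q)\le1$. The changes to the working copies can only help (C3). No constraint of type (C1) is ever added, and steps 2–4 never increase a load.

A block lies in $D(u)$ for each of its points $u$. By (H2), it is cut by at most one member of $\mathcal L$. So step 3 gives all points of the block, with respect to the working copies, the original pattern of one of them. In particular, the working copies remain laminar. On pending points they agree with the original sets.

Consider an edge of $G$ inside the support of $y$. Either its endpoints lie in one block, or both are pending and one is outside $U$. In both cases they have total mass at most 1. Hence the output $S$ contains no edge. It also follows that, at termination, the points of $S$ lie in distinct frozen blocks.

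### B.2 Termination

**Lemma 4.** *After step 4, a nonintegral $y$ is not a vertex of the current polytope.*

*Proof.* We use a fractional token argument in the style of [6]. Give $1-y_u$ tokens to each point $u$ of the fractional set $F$. By Lemma 1, it suffices to pay one token for each vector in a spanning set of $W$.

*Constraints (C1).* Every pending component has diameter more than 20. So every pending point has a pending neighbor, and is therefore fractional. Choose a maximal set of pending points at pairwise distance more than 20 in $G[\text{pending}]$. Form *groups* by assigning each pending point to a nearest chosen point.

The group $\Gamma$ of a chosen point $c$ lies within 20 hops of $c$, and contains every point within 10 hops of $c$ in $G[\text{pending}]$. This graph has a shortest path of length 9 starting at $c$. The points at positions $0,3,6,9$ on the path have disjoint closed neighborhoods. These neighborhoods lie in $\Gamma$, and each meets $U$ by maximality. So $|\Gamma\cap U|\ge4$.

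Either $c$ or one of its neighbors is a pending point $v\notin U$. Since $\Gamma\subseteq D(v)$, we have $y(\Gamma)\le1$, and at most two patterns occur in $\Gamma$. After paying for the constraints (C1) of its points, the group keeps at least $4-y(\Gamma)\ge2+y(\Gamma)$ tokens.

*Constraints (C2).* Only blocks that meet $F$ matter, and for these $y(Q\cap F)=y(Q)$. If $|Q\cap F|\ge2$, the block pays for its constraint. If $|Q\cap F|=1$, its constraint is not tight. In both cases the block keeps at least $1-y(Q)$ tokens.

*Constraints (C3) and the vector $\mathbf 1_F$.* Restrict the tight working copies to $F$, and include $F$ itself. This gives a laminar family of sets of integer mass. From each set, remove its proper subsets in the family. The nonempty remainders, which we call *parts*, partition $F$. They have integer mass and span the same space as the family.

Each group meets at most two parts, and the fractional points of each block lie in a single part. A part that meets a group takes one token from that group. Any other part consists of blocks, and $\sum_Q(1-y(Q))$ over these blocks is a nonnegative integer. If the sum is positive, the blocks pay for the part. If it is zero, the part is a sum of tight constraints (C2) and needs no token.

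*Constraints (C4).* Each group still has $y(\Gamma)$ tokens, so each pending point $u$ can give $z_u$ tokens to its cell.

Now let $\ell$ be the mass of the unfrozen blocks in a given part. Each of them has $y(Q)<1/2$, so together they kept at least $\ell$ tokens. If $\ell\ge2$, at least $\ell/2$ tokens remain after the part is paid for. In that case every point $u$ of these blocks can give $z_u/2$ tokens to its cell.

Consider a cell with $z(K)=6$. An unfrozen block of positive mass meets $F$, and by (H3) such blocks that meet $K$ lie in at most two parts. So the parts with $\ell<2$ account for less than 4 of this load. The cell therefore receives at least $(6-4)/2=1$ token. $\square$

If steps 2–4 change nothing after a move, then $y$ is still a vertex, and Lemma 4 shows that it is integral. Each point is discarded, placed in a block, added to $U$ and frozen at most once. Hence there are $O(n)$ iterations. All constraints have coefficients of $O(\log n)$ bits, so each iteration takes polynomial time.

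### B.3 Proof of Lemma 3

The vector $y$ is a martingale. Together with Section B.1, this gives (i).

For (ii), recall that the block of $s\in S$ lies in $D(s)$. So $s\in\tilde A$ implies that $D(s)$ meets $A$, and $D(s)\subseteq A$ implies that $s\in\tilde A$. Now apply (C3).

For (iii), let $\mu_u$ be the load of $u$ just before its block is frozen, with $\mu_u=0$ if this never happens. A frozen block $Q$ has $\mu(Q)\ge1/4$, since its weights sum to at least $1/2$. By symmetry, the number of pairs in (iii) is at most
$$32\sum_u\mu_u\sum_{\substack{v\approx u\\ v\text{ frozen after }u}}\mu_v.$$
The load of a point, held constant from just before freezing, is a nonnegative supermartingale. Indeed, step 5 preserves its mean and step 3 can only lower it. Thus $\mathbb E[\mu_u]\le x_u$.

Condition on the history up to the moment just before $u$ is frozen. This determines $\mu_u$. By the same supermartingale property, the inner sum has conditional mean at most the current value of $\sum_{v\approx u}z_v$. By (C4), this is at most $6\kappa(u)$, which proves (iii). $\square$

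## C Proof of Theorem 3

### C.1 The input to the rounding

**The graph.** Let $\rho(u)$ be the smallest $r\ge0$ with $X_u(r)\ge1$. The function $\rho$ is 1-Lipschitz. Join $u\ne v$ when $d(u,v)<\min(\rho(u),\rho(v))/1000$. Since $1.001^{42}<1.05$,
$$d(u,u')\le\rho(u)/20\qquad\text{for all }u,u'\in D(v).\tag{4}$$
This gives (H1), noting that $D(v)=\{v\}$ when $\rho(v)=0$.

**The laminar family.** A *scale* is a power of 1000 between the minimum distance and 1000 times the diameter. At each scale $r$, scan the points with $X_u(r)\ge1$ in nonincreasing order of $X_u(r)$, as in the greedy partitions of [21]. Keep a point as a *center* if it is more than $100r$ from the centers kept so far. Then
$$X_u(r)\ge1\ \Longrightarrow\ \text{some center $c$ has }d(u,c)\le100r\text{ and }X_c(r)\ge X_u(r).\tag{5}$$

For a center $c$ of scale $r$, set $\alpha=8$ if the open interval $(X_c(4r),X_c(8r))$ contains an integer, and $\alpha=4$ otherwise. Start a lower set as $B(c,\alpha r)$ and an upper set as $B(c,(\alpha+3)r)$. Between them lies the *test ball* $T_c=B(c,(\alpha+2)r)$.

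We enlarge each of the two sets as follows. Go through the smaller scales $r'$ in decreasing order. At scale $r'$, add every ball $B(c',20r')$ that meets the current set, where $c'$ is a center of that scale. These balls are pairwise disjoint, and the step extends the set by distance at most $40r'$. The total extension is less than $r$, so both sets lie in $B(c,12r)$. The extension after the step for $r'$ is less than $r'$, so
$$\text{a set of scale $r$ does not cut }B(c',19r')\text{ for any center $c'$ of scale }r'<r.\tag{6}$$

Order the sets by increasing scale, with lower before upper at each center. By (6), if two sets meet, the later one contains the earlier one. So the family is laminar.

Every $u\in B(c,12r)$ has $\rho(u)\le13r$. Thus (4) gives
$$u\in D(v)\cap B(c,12r)\ \Longrightarrow\ D(v)\subseteq B(u,r)\subseteq B(c,13r).\tag{7}$$
To check (H2), take the first set that cuts $D(v)$, with center $c$ and scale $r$. By (6) and (7), no set of larger scale cuts $D(v)$, and no set of another center at scale $r$ meets it. The two sets of $c$ cannot both cut it, since the lower set is at distance more than $2r$ from the complement of the upper set.

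Finally we prune the family. Repeatedly delete a lower set that contains another remaining lower set with the same value of $\lfloor x(\cdot)\rfloor$. Likewise, delete an upper set contained in another remaining upper set with the same value of $\lceil x(\cdot)\rceil$. Let $\mathcal L$ be the result. Lemma 3(ii) for $\mathcal L$ implies the same statement for the deleted sets.

*At most $10x(Z)$ members of $\mathcal L$ lie inside any set $Z$.* To see this, arrange them in a forest by inclusion. All have mass at least 1, so there are at most $x(Z)$ leaves. The forest therefore splits into at most $2x(Z)$ paths without branching. A path whose top and bottom sets differ by mass $m$ has at most $m+2$ sets of each label, by the pruning. The differences between top and bottom are disjoint for different paths. Summing gives the bound.

**The cells.** The *owner* of $v$ is the first member of $\mathcal L$ that meets $D(v)$. Points with the same owner form a *class*, and the points without an owner form one more class.

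Suppose $v$ has owner $A$. By (H2) and the nesting order, the other sets that meet $D(v)$ are exactly the later sets containing $A$, and each of them contains $D(v)$. So at most two patterns occur in the sets $D(v)$ over an entire class.

We also use a density net, as in [9]. Scan the points by nondecreasing $\rho$, and keep $b$ as an *anchor* if $B(b,\rho(b))$ is disjoint from the balls of the earlier anchors. Assign to each $v$ an anchor $b$ with $\rho(b)\le\rho(v)$ and $d(v,b)\le2\rho(v)$.

Sort each class by anchor, and then by distance to the anchor. Cut the sorted list into cells, ending a cell as soon as its mass reaches 1. These cells satisfy (H3).

**Lemma 5.** *If $r$ is a scale and $X_u(r)\ge1$, then $B(u,r)$ meets at most $20X_u(27r)$ cells.*

*Proof.* Write $X=X_u(27r)$, and consider the classes that meet $B(u,r)$. If the owner has scale at most $r$, then by (7) both the owner and the class lie in $B(u,27r)$. There are at most $10X$ such classes. They have total mass at most $X$, so they contain at most $11X$ cells.

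There are at most three other classes. Indeed, each $v\in B(u,r)$ has $\rho(v)\le2r$, so $D(v)\subseteq B(u,2r)$. Among the owners of these classes, take the first one of scale $r'>r$, if there is one, and let $c$ be its center. By (7), $B(u,2r)\subseteq B(c,19r')$. By (6), each set of scale above $r'$ contains this ball or misses it. So apart from the classes of the two sets of $c$, only one more class can occur.

Fix one of these three classes. The anchors of the points in $B(u,r)$ have disjoint balls of mass at least 1 inside $B(u,7r)$, so there are at most $X$ of them. For each such anchor, the points of the class assigned to it and within $4r$ of it form an interval of the sorted list. These intervals lie in $B(u,9r)$ and cover the part of the class inside $B(u,r)$. An interval of mass $m$ meets at most $m+2$ cells. Hence the class contributes at most $3X$ cells. $\square$

### C.2 Guarantees at one scale

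Let $S$ be the output of generalized-round. Part (a) of Theorem 3 is Lemma 3(i). By Lemma 3(ii) and (7), every center $c$ of scale $r$ satisfies
$$\lfloor X_c(\alpha r)\rfloor\le|S\cap T_c|\le\lceil X_c((\alpha+4)r)\rceil.\tag{8}$$
Together with (5), this gives
$$|S\cap B(u,110r)|\ge\lfloor X_u(r)\rfloor\qquad\text{for every point $u$ and scale $r$}.\tag{9}$$
Part (c) follows by rounding $r$ up to a scale. It is immediate when $r$ is below the minimum distance or above the diameter.

Call an ordered pair of distinct points $s,s'\in S$ *$r$-close* if $d(s,s')<r/2000$. Such a pair is not an edge of $G$, so $\min(\rho(s),\rho(s'))<r/2$. Hence $\rho(s),\rho(s')<0.51r$, which proves part (d).

**Lemma 6.** *Let $r$ be a scale, let $Z\subseteq V$, and let $Z'=\{u:d(u,Z)\le r,\ X_u(r)\ge1\}$. The expected number of $r$-close pairs inside $Z$ is at most $C_1\sum_{u\in Z'}x_uX_u(27r)$, where $C_1=3840$.*

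*Proof.* Let $u\approx v$ mean that $u,v\in Z'$ and $d(u,v)\le r$. For an $r$-close pair $s,s'$ in $Z$, (4) shows that $u\approx v$ for all $u\in D(s)$ and $v\in D(s')$. Now apply Lemma 3(iii) and Lemma 5. $\square$

### C.3 Removing the loss in the number of pairs

It remains to prove part (b). Lemma 6 loses a constant factor, and we must recover it. We find a scale at which $\Phi$ grows slowly, charge all errors to this growth, and pay for them with the growth at the other scales.

Set $\theta=1/(48C_1)$, $J=(4C_1+16)/\theta$ and $C_0=2\cdot1000^{J+4}$. Part (b) is trivial if $r/C_0$ is at most the minimum distance, or if $r$ is at least the diameter. Otherwise there are consecutive scales $\lambda_0<\dots<\lambda_{J+2}\le r$ with $r/C_0\le\lambda_0/2000$. It suffices to bound the expected number of $\lambda_0$-close pairs by $\Phi(\lambda_{J+2})$.

By averaging, some $R\in\{\lambda_2,\dots,\lambda_{J+1}\}$ satisfies
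$$\Delta:=\Phi(1000R)-\Phi(R)\le\frac{\Phi(\lambda_{J+2})-\Phi(\lambda_2)}J.\tag{10}$$
Call a center $c$ of scale $R$ *dominant* if $X_c(12R)\le2X_c(R)$. For such a center, put
$$m_c=x(T_c),\qquad a_c=X_c(12R)-X_c(3R),\qquad N_c=|S\cap T_c|.$$
Then $a_c\le m_c\le2X_c(R)$. For $u\in B(c,R)$, (1) gives
$$\varphi(X_u(1000R))-\varphi(X_u(R))\ge\varphi(X_c(12R))-\varphi(X_c(3R))\ge a_c/2.$$
Summing with weights $x_u$ over the balls of the dominant centers, we get
$$\sum_ca_cm_c\le4\Delta.\tag{11}$$

**Lemma 7.** *In expectation, at most $4C_1\Delta$ of the $\lambda_0$-close pairs are not contained in the test ball of a dominant center.*

*Proof.* Such a pair is $R$-close, and it lies in the set $Z$ of points more than $5R$ from every dominant center. Apply Lemma 6 at scale $R$. We claim that every $u\in Z'$ has $X_u(101R)\ge2X_u(R)$.

Suppose not, and take the center $c$ given by (5). The balls $B(u,R)$ and $B(c,R)$ both lie in $B(u,101R)$ and have mass at least $X_u(R)$, so they intersect. Thus $d(u,c)\le2R$ and $X_c(12R)\le X_u(101R)<2X_c(R)$. This makes $c$ dominant, which contradicts $u\in Z'$.

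By the claim and (1), every $u\in Z'$ satisfies
$$X_u(27R)\le2\big(X_u(101R)-X_u(R)\big)\le4\big(\varphi(X_u(1000R))-\varphi(X_u(R))\big).$$
Substituting this in Lemma 6 completes the proof. $\square$

**Lemma 8.** *Let $c$ be dominant, and let $P_c$ be the number of $\lambda_0$-close pairs inside $T_c$. Put $b_c=\sum_{u\in T_c}x_u\big(\varphi(m_c)-\varphi(X_u(\lambda_2))\big)$. Then*
$$\mathbb E[P_c]\le q(m_c)-\theta b_c+4a_cm_c.$$

*Proof.* We drop the subscript $c$. Note that $\mathbb E[N]=m$ and $b\le q(m)\le m^2$. We first show that
$$\mathbb E[N(N-1)]\le q(m)+3am.\tag{12}$$
If $a<1$, the choice of $\alpha$ ensures that the open interval $(X_c(\alpha R),X_c((\alpha+4)R))$ contains no integer. By (8), $N$ takes at most two consecutive values, so the left side of (12) equals $q(m)$. If $a\ge1$, then (8) confines $N$ to an interval of length at most $a+2\le3a$. Its variance is then at most $9a^2/4\le3am$, which again gives (12).

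Now let $v\in T$ maximize $M=X_v(\lambda_1)$. There are four cases.

*Case 1: $M<1$.* A point $s$ in a $\lambda_0$-close pair has $X_s(\lambda_0)\ge1$. So $P=0$, and the claimed bound is nonnegative.

*Case 2: $1\le M\le m/(8C_1)$.* Apply Lemma 6 to $Z=T$ at scale $\lambda_0$. We have $x(Z')\le X_c(12R)\le2m$, and $X_u(27\lambda_0)\le M$ for $u\in Z'$. Since $m\ge2$,
$$\mathbb E[P]\le2C_1mM\le m^2/4\le q(m)/2\le q(m)-\theta b.$$

In the remaining cases, $M\ge1$ and $M>m/(8C_1)$.

*Case 3: $B(v,\lambda_1)$ misses $B(c,3R)$.* This ball lies in $B(c,12R)$, so $a\ge M$. Hence $\theta b\le\theta m^2\le am$, and (12) gives the bound.

*Case 4: $B(v,\lambda_1)$ meets $B(c,3R)$.* Since $R\ge1000\lambda_1$, the ball $B(v,110\lambda_1)$ lies in $T$. By (9), it always contains at least $\lfloor M\rfloor\ge M/2$ points of $S$. None of them is $\lambda_0$-close to a point of $T\setminus B(v,111\lambda_1)$. Let $f$ be the mass of the latter set. Then
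$$\mathbb E[P]\le\mathbb E[N(N-1)]-fM/2.$$
The points outside $B(v,111\lambda_1)$ contribute at most $fm$ to $b$. A point $u$ inside it has $X_u(\lambda_2)\ge m-f$, so by (1) these points contribute at most $2fm$. Thus $\theta b\le3\theta fm\le fM/2$, and (12) gives the bound. $\square$

*Proof of Theorem 3(b).* The test balls at scale $R$ are disjoint, and $m_c\le X_u(\lambda_{J+2})$ for $u\in T_c$. Summing over the dominant centers,
$$\sum_c\big(q(m_c)-\theta b_c\big)=\sum_c\sum_{u\in T_c}x_u\big((1-\theta)\varphi(m_c)+\theta\varphi(X_u(\lambda_2))\big)\le(1-\theta)\Phi(\lambda_{J+2})+\theta\Phi(\lambda_2).$$
By Lemmas 7 and 8 and inequality (11), the expected number of $\lambda_0$-close pairs is at most
$$\Phi(\lambda_{J+2})-\theta\big(\Phi(\lambda_{J+2})-\Phi(\lambda_2)\big)+(4C_1+16)\Delta.$$
By (10) and the choice of $J$, this is at most $\Phi(\lambda_{J+2})\le\Phi(r)$. $\square$

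## D Proof of Theorem 5

Let $H$ be a graph with $N\ge2$ vertices and edge set $E$. For each vertex $v$, create a cluster that consists of a point $v$ and a point $(v,e)$ for each edge $e$ at $v$. Distances are $\epsilon<1$ within a cluster and 1 between clusters, so the space is an ultrametric. A base must contain every point $v$, and exactly one of the two points of each edge. These are the bases of a partition matroid of rank $k=N+|E|\le N^2$.

Suppose that exactly $i$ points of a base $S$ are alone in their clusters. Their vertices form an independent set of $H$. Conversely, all vertices of any independent set can be left alone, by sending each edge to an endpoint outside the set. So the largest possible $i$ is the independence number of $H$. Moreover,
$$k\cdot\mathrm{nn}_p(S)^p=i+(k-i)\epsilon^p\quad(p\ne0),\qquad\mathrm{nn}_0(S)=\epsilon^{1-i/k}.$$

*Case $p>0$.* Choose $\epsilon$ with $\epsilon^p\le1/k$. Then $k\cdot\mathrm{nn}_p(S)^p\in[i,i+1]$. The stated ratio would approximate maximum independent set within a factor $2N^{1-2\delta}$, which is NP-hard [22].

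*Case $p=0$.* Choose $\epsilon=2^{-k(k+1)}$. Lowering $i$ by one divides the objective by $2^{k+1}$. So the ratio $2^{-k}$ would find a maximum independent set.

*Case $p<0$.* Let $H$ be cubic, and choose $\epsilon$ with $\epsilon^p\ge k^2$. Then $k\epsilon^{-p}\,\mathrm{nn}_p(S)^p$ is within $1/k$ of $k-i=3N/2+(N-i)$. Here $N-i$ is the size of a vertex cover, and every vertex cover has size at least $N/2$. The ratio $(1+\delta_0)^{1/p}$ would therefore approximate minimum vertex cover within a factor $1+4\delta_0+o(1)$. On cubic graphs, this is NP-hard for a small enough absolute constant $\delta_0$ [4]. $\square$
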